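# Learning the sensitivity parameters of an omnibus tilting model from concurrent controls: identification and an $n^{-1/10}$ barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The omnibus sensitivity analysis of Gao, Zhang and Yang describes external-control bias and nonignorable dropout by three exponential tilts. It estimates the treatment effect at the root-$n$ rate when the three tilt parameters are given. We determine how far this result extends when the parameters are unknown and the trial has a concurrent control arm, with one dropout parameter for both trial arms. We assume positivity, a bounded outcome with at least eight well-supported values, and a known box for the parameters. We also assume that the two control groups have dropout probabilities below one half which differ enough, relative to the box, for some patients. All three parameters and the treatment effect are then point identified. However, no estimator of the effect converges uniformly faster than $n^{-1/10}$, even with unlimited external data. For a fixed joint distribution of the two dropout propensities, the lower bound is $n^{-1/10}$ if both are constant, $n^{-1/6}$ if the trial propensity is an affine function of a nonconstant external propensity, and $n^{-1/2}$ otherwise. One estimator attains all these rates when the covariates take finitely many values, or when the nuisance functions are estimated at rate $n^{-1/4}$.

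## 1 Introduction

### 1.1 Why consider concurrent controls

A comparison with external controls can be biased in two ways. The external patients may differ from the trial patients in unrecorded respects. Also, patients who leave after an intercurrent event may differ from those who stay. Gao, Zhang and Yang (2025), hereafter GZY, model both problems by exponential tilts. One parameter, $\gamma_S$, links the two populations, and two more, $\gamma_{R_0}$ and $\gamma_{R_1}$, describe dropout in the external source and in the trial.

GZY estimate the treatment effect at the root-$n$ rate for each fixed value of these parameters, and then vary the value over a calibrated box. The resulting range of effects does not shrink as the sample grows. In their discussion, they suggest that a hybrid design, which adds a concurrent control arm, could partially identify the parameters.

This paper determines what that suggestion can achieve. The difficulty is that concurrent controls also drop out. We observe two groups of control completers, whose outcome distributions are separated by all three unknown tilts.

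### 1.2 Rate considerations with concurrent controls

Let $\rho_0(X)$ and $\rho_1(X)$ be the dropout probabilities of the external and concurrent controls given the covariates. The attainable precision depends on how these two observable functions are related, as shown in Table 1.

**Table 1.** Optimal rates for the treatment effect with all three parameters unknown, under Model 1 and Assumptions 1–3. The upper bounds need finite-valued covariates or nuisance errors of order $n^{-1/4}$.

| Dropout propensities | Index $k$ | Rate $n^{-1/(2k)}$ |
|---|---|---|
| $\rho_1(X)$ is not an affine function of $\rho_0(X)$ | 1 | $n^{-1/2}$ |
| $\rho_1(X)=a+b\rho_0(X)$, with $\rho_0(X)$ nonconstant | 3 | $n^{-1/6}$ |
| Both are constant | 5 | $n^{-1/10}$ |
| Worst case over all propensities | | $n^{-1/10}$ |

The hardest case is a simple one: for example, 30% dropout externally and 15% in the trial, whatever the covariates. At rate $n^{-1/10}$, halving the error takes 1024 times as many patients.

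### 1.3 Identification and minimax analysis with unknown sensitivity parameters

We work with a bounded outcome having at least eight well-supported values. The dropout probabilities of the two control groups must be below one half and sufficiently different, and the trial arms share one dropout parameter. Under these conditions, stated fully in Section 3, we prove three results.

First, the hybrid design point identifies all three parameters, with no instrument and no parametric outcome model (Theorem 1). Second, the rates in Table 1 are lower bounds for every estimator, even one that knows all propensities and the distributions of the external and treated data (Theorem 2). Third, under the nuisance condition in Table 1, a single estimator attains them without knowing which row applies (Theorem 3). The main step is a uniform inequality showing that the loss of information is never of order higher than five.

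Section 2 reviews related work, and Section 3 gives the model and the identification result. Section 4 presents the lower and upper bounds, and Section 5 discusses their scope. Appendix A contains the proofs. Appendix B extends the lower bound for the parameters to several types of intercurrent events.

## 2 Related Works

Tilting sensitivity models with fixed parameters were developed by Robins, Rotnitzky and Scharfstein (2000), Franks, D'Amour and Feller (2020) and Nabi et al. (2024). GZY compose a dropout tilt with a population tilt, and we take this composition from them. Xu et al. (2026) use tilts to combine randomized and observational cohorts, with outcomes missing at random. Gao et al. (2024) and Shan et al. (2026) study how a randomized trial can borrow non-exchangeable external controls.

Nonignorable missingness can be identified through a parametric outcome model (Miao, Ding and Geng, 2016) or an instrument (Tchetgen Tchetgen and Wirth, 2017; Sun et al., 2018). The closest identification result is the separable logistic model of Sun et al. (2018, Example 2). It allows a nonparametric outcome term in the dropout model. With the data source as the instrument, however, it requires $\gamma_S=0$ and $\gamma_{R_0}=\gamma_{R_1}$. We keep the outcome term linear and remove both restrictions.

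Selection models are known to have singular information near missingness at random (Copas and Li, 1997). Rotnitzky et al. (2000) treat parametric models whose information matrix loses one rank, including the difficulty of determining the sign of the degenerate parameter. Recent minimax analyses concern Gaussian selection (Song, 2026) and models with higher-order profile expansions, including a fifth-order errors-in-variables problem (Yang and Wu, 2026). Our model has an infinite-dimensional nuisance, can lose two ranks, and has an order of singularity that changes with the propensities. We know of no earlier identification or minimax result for it.

Two ideas come from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). One is to obtain the uniform rate by comparing two moving alternatives with matching low-order terms. The other is to analyze a minimum-distance estimator through a polynomial separation inequality. Our estimator combines standard conditional moment methods (Ai and Chen, 2003) with one-step correction and sample splitting (Chernozhukov et al., 2018).

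## 3 Hybrid trial data with external controls: identification

We observe $n$ independent copies of $V=(X,G,R,RY)$. Here $G=0$ denotes an external control, $G=1$ a concurrent control and $G=2$ a treated patient. Trial membership is $S=1\{G\ne0\}$, and $R=1$ means that the outcome $Y\in[-1,1]$ is observed. Treatment is randomized within the trial, and the estimand is $\tau=\mathbb E\{Y(1)-Y(0)\mid S=1\}$.

Let $\rho_g(X)=P(R=0\mid X,G=g)$, and let $F_g$ be the distribution of $Y$ given $X$, $G=g$ and $R=1$. We usually suppress $X$. Define

$$
d(T_tF)(y)=\frac{e^{ty}\,dF(y)}{\int e^{tz}\,dF(z)},\qquad H_g(r)=(1-\rho_g)F_g+\rho_gT_rF_g .
$$

Thus $H_g(r)$ is the outcome distribution of all patients in group $g$ when its dropouts are tilted by $r$. We abbreviate $(\gamma_S,\gamma_{R_0},\gamma_{R_1})$ to $\gamma=(s,r_0,r_1)$.

**Model 1 (Tilting models for a hybrid trial).** Given $X$, the outcome distributions in groups $0,1,2$ are $H_0(r_0)$, $H_1(r_1)$ and $H_2(r_1)$, and almost surely

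$$
H_1(r_1)=T_sH_0(r_0). \tag{1}
$$

This is Model 1 of GZY, with the trial's dropout parameter applied to both trial arms. Fix $0<\eta\le1/64$ and $\bar s,\bar r>0$. Table 2 lists the remaining conditions.

**Table 2.** Key assumptions.

| Assumption | Details |
|---|---|
| 1. Positivity | Almost surely, $P(G=g\mid X)\ge\eta$ for each $g$, $\rho_2\le1-\eta$, and $\eta\le\rho_0,\rho_1\le\frac12-\eta$. |
| 2. Outcome support | Almost surely, $\int p^2\,dF_0\ge\eta\sup_{[-1,1]}p^2$ for all polynomials $p$ of degree at most 7. |
| 3. Box and dropout contrast | $\gamma\in\Gamma=[-\bar s,\bar s]\times[-\bar r,\bar r]^2$, and $P\{\lvert\operatorname{logit}\rho_1-\operatorname{logit}\rho_0\rvert\ge\bar s\bar r+\eta\}\ge\eta$. |

Assumption 2 holds for the uniform distribution with $\eta=1/64$, by expansion in Legendre polynomials. It holds for some $\eta$ whenever eight fixed levels of a rating scale have probabilities bounded below. It excludes binary outcomes.

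For Assumption 3, take the calibrated values $0.01$ and $0.02$ of GZY on a scale spanning 52 points. After rescaling, $\bar s\bar r\approx0.135$. A dropout odds ratio of at least $1.15$ in some subgroup then suffices, for small $\eta$.

Let $\mathcal P$ be the set of observed-data laws satisfying Model 1 and Assumptions 1–3.

**Theorem 1 (Identification).** *For every $P\in\mathcal P$, equation (1) has exactly one solution $\gamma\in\Gamma$. Consequently $\tau$ is identified, and*

$$
\tau=\frac{\Psi(r_1)}{P(S=1)},\qquad \Psi(r)=\mathbb E\left[P(S=1\mid X)\int y\,d\{H_2(r)-H_1(r)\}\right]. \tag{2}
$$

To see where the information comes from, put $K_g(r)=\log\int e^{ry}dF_g$ and $w_g(y;r)=1-\rho_g+\rho_ge^{ry-K_g(r)}$. Equation (1) says that the observable ratio $dF_1/dF_0$ is proportional to $e^{\ell_\gamma}$, where

$$
\ell_\gamma(y)=sy+\log w_0(y;r_0)-\log w_1(y;r_1). \tag{3}
$$

The population tilt contributes a straight line, and each dropout tilt contributes a curved term. The theorem says that the three can be separated.

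**Remark 1 (The dropout contrast cannot be omitted).** Suppose that $F_1=T_sF_0$ and
$$\operatorname{logit}\rho_1-\operatorname{logit}\rho_0=K_0(s+r)-K_0(s)-K_0(r).$$
Then $w_0(\cdot;r)$ and $w_1(\cdot;r)$ are proportional, so both $(s,0,0)$ and $(s,r,r)$ solve (1).

**Remark 2 (Single-arm trials).** The uniqueness proof does not use group 2. In the original design of GZY, the hypothesis that treatment leaves the conditional outcome distribution unchanged is equation (1), with the treated arm as group 1. Under the corresponding assumptions, at most one point of the box is compatible with that hypothesis.

## 4 Estimation under tilting models with unknown sensitivity parameters

### 4.1 Dropout profiles and a lower bound

Call the distribution $\lambda$ of $(\rho_0(X),\rho_1(X))$ the *dropout profile*. Let $\mathcal P_\lambda$ be the set of laws in $\mathcal P$ with this profile. Define $k=k(\lambda)\in\{1,3,5\}$ by Table 1, with equalities understood almost surely.

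**Theorem 2 (Lower bound).** *Let $P^\circ\in\mathcal P_\lambda$ have $\gamma=0$. Suppose that $F_0$ is the distribution of $\alpha(X)+\varepsilon$, where $\varepsilon$ is symmetric about zero and independent of $X$, and that*

$$
B=\mathbb E\{\rho_2\operatorname{var}(F_2)-\rho_1\operatorname{var}(F_0)\mid S=1\}\ne0 .
$$

*For all small $|t|$ there is a law $P_t\in\mathcal P_\lambda$ which differs from $P^\circ$ only in $F_1$, has $r_1=t$, and satisfies*

$$
\tau(P_t)=\tau(P^\circ)+Bt+O(t^2),\qquad \operatorname{KL}(P_t,P_{-t})=O(t^{2k}).
$$

*Hence there is $c>0$ such that, for all large $n$ and every estimator $\widetilde\tau$,*

$$
\sup_tP_t^n\left\{|\widetilde\tau-\tau(P_t)|\ge cn^{-1/(2k)}\right\}\ge\frac14 .
$$

*The same bound holds for estimating $r_1$.*

Every nonempty $\mathcal P_\lambda$ contains such a $P^\circ$: take uniform outcomes and $\rho_2=0$. The condition $B\neq0$ says that the trial's dropout parameter affects $\tau$ to first order. Since only $F_1$ changes, additional external or treated patients cannot overcome the bound.

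The following informal expansion explains the three cases. Let $\kappa_j(\rho)$ be the $j$th cumulant of a Bernoulli$(\rho)$ variable. With $v=\rho(1-\rho)$,

$$
\kappa_1=\rho,\quad\kappa_2=v,\quad\kappa_3=v(1-2\rho),\quad\kappa_4=v(1-6v),\quad\kappa_5=v(1-2\rho)(1-12v).
$$

Keeping the leading term of each coefficient in (3) gives

$$
\ell_\gamma(y)\approx\text{const}+(s+\rho_0r_0-\rho_1r_1)y+\sum_{j\ge2}\{\kappa_j(\rho_0)r_0^j-\kappa_j(\rho_1)r_1^j\}\frac{y^j}{j!}. \tag{4}
$$

Changing $\gamma$ to $-\gamma$ reverses the dropout bias but preserves every even term. An affine relation between the propensities allows the linear term to vanish. Constant propensities allow the cubic term to vanish as well. The direction of the bias is then first visible in the fifth-order term.

### 4.2 An estimator that attains the bound

For a candidate $\gamma'=(s',r_0',r_1')\in\Gamma$, let $H'=H_1(r_1')$ and $Q'=T_{s'}H_0(r_0')$ be the two sides of (1). With $\mathbf y=(y,\dots,y^7)^\top$, measure their discrepancy by

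$$
\Delta(X;\gamma')=\{\operatorname{cov}_{H'}(\mathbf y)\}^{-1}\int\mathbf y\,d(Q'-H'). \tag{5}
$$

Let $N(\gamma')$ be the largest absolute value among the following quantities:

- $\mathbb E|\Delta|^2$;
- $\mathbb E\Delta_j$ and $\mathbb E\{\kappa_i(\rho_g)\Delta_j\}$, for $1\le j\le7$, $1\le i\le3$ and $g=0,1$;
- $\mathbb E(\Delta_j\,\partial\Delta_j/\partial\gamma'_l)$, for $1\le j\le7$ and each coordinate $l$ of $\gamma'$.

At the true parameter, $N(\gamma)=0$. The next result is the main step toward the upper bound.

**Proposition 1 (Separation).** *For $P\in\mathcal P$ and $\gamma'\in\Gamma$, the following hold with positive constants $c$.*

*(a) $N(\gamma')\ge c|\gamma'-\gamma|^5$, where $c$ depends only on $\eta,\bar s,\bar r$.*

*(b) If $P\in\mathcal P_\lambda$ and $\lambda$ is not a point mass, then $N(\gamma')\ge c|\gamma'-\gamma|^3$.*

*(c) If $P\in\mathcal P_\lambda$ with $k(\lambda)=1$, or if $|r_1|\ge\underline r>0$, then $N(\gamma')\ge c|r_1'-r_1|$.*

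*In (b) and (c), the constant may also depend on $\lambda$ or $\underline r$.*

To estimate $N$, let $W_{\gamma'}$ be the vector with entries $1\{G=g\}$ and $1\{G=g\}RY^je^{tY}$, for $g=0,1,2$, $0\le j\le15$ and $t=0,s',r_0',r_1',s'+r_0'$. Put $m_{\gamma'}(X)=\mathbb E(W_{\gamma'}\mid X)$. These are propensities and tilted moments of the kind used by GZY, with higher powers of $Y$.

Each quantity defining $N$, and also $\Psi(r_1')$, equals $\mathbb E\Phi\{m_{\gamma'}(X)\}$ for a known rational function $\Phi$. As explained in Section A.5, a cutoff makes $\Phi$ smooth and compactly supported without changing its values on the model.

Fit any conditional distribution of $(G,R,RY)$ given $X$, with outcomes in $[-1,1]$, on half of the sample. Compute $\widehat m_{\gamma'}$ from this fit. On the other half, estimate each quantity by the sample mean of

$$
\Phi(\widehat m_{\gamma'})+\nabla\Phi(\widehat m_{\gamma'})^\top(W_{\gamma'}-\widehat m_{\gamma'}). \tag{6}
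$$

This gives $\widehat N(\gamma')$ and $\widehat\Psi(\gamma')$. Let $\widehat\gamma$ be a measurable minimizer of $\widehat N$ over $\Gamma$. Set $\widehat\tau=\widehat\Psi(\widehat\gamma)/\max(\bar S,\eta)$, where $\bar S$ is the sample mean of $S$. Define

$$
\epsilon_n^2=\mathbb E\sup_{\gamma'\in\Gamma}\|\widehat m_{\gamma'}-m_{\gamma'}\|_{L_2(P_X)}^2,\qquad \omega_n=n^{-1/2}+\epsilon_n^2 .
$$

**Theorem 3 (Upper bound).** *For every $P\in\mathcal P$, the following hold.*

*(a) $\mathbb E|\widehat\gamma-\gamma|+\mathbb E|\widehat\tau-\tau|\le C\omega_n^{1/5}$, where $C$ depends only on $\eta,\bar s,\bar r$.*

*(b) If $P\in\mathcal P_\lambda$, then $\mathbb E|\widehat r_1-r_1|+\mathbb E|\widehat\tau-\tau|\le C_\lambda\,\omega_n^{1/k(\lambda)}$.*

*(c) If $|r_1|\ge\underline r>0$, then $\mathbb E|\widehat r_1-r_1|+\mathbb E|\widehat\tau-\tau|\le C_{\underline r}\,\omega_n$.*

**Corollary 1 (Minimax rates).** *Suppose that $X$ takes values in a fixed finite set and that the classes below are nonempty. Then*

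$$
\inf_{\widetilde\tau}\sup_{P\in\mathcal P}\mathbb E|\widetilde\tau-\tau|\asymp n^{-1/10},\qquad
\inf_{\widetilde\tau}\sup_{P\in\mathcal P_\lambda}\mathbb E|\widetilde\tau-\tau|\asymp n^{-1/\{2k(\lambda)\}} .
$$

*For general $X$, each conclusion holds on any subclass on which $\epsilon_n=O(n^{-1/4})$ uniformly and which contains a family $\{P_t\}$ from Theorem 2, with index $5$ or $k(\lambda)$ respectively.*

Theorem 3(c) locates the difficulty. A trial dropout parameter bounded away from zero is learned at the root-$n$ rate. The slow rates come from mildly nonignorable dropout whose direction is hard to determine.

## 5 Discussion

Under our assumptions, concurrent controls turn the omnibus sensitivity analysis into a point-identified analysis. The root-$n$ guarantee does not carry over: the uniform rate is $n^{-1/10}$. Faster uniform rates on $\mathcal P_\lambda$ require covariates that predict dropout. The root-$n$ rate requires them to predict it differently in the two control groups.

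If the treated arm has its own dropout parameter, that parameter does not enter (1) and remains unidentified. Our results then apply to $\mathbb E\{Y(0)\mid S=1\}$, by deleting the treated-arm terms from the proofs.

The results have three limitations. Identification relies on the tilts being exactly linear in the outcome, although the lower bounds persist in any larger model. The estimator is designed to establish rates, and we have not studied its finite-sample behavior. Finally, we have not shown that its dependence on $\epsilon_n$ is optimal when $\epsilon_n$ is larger than $n^{-1/4}$.

# Appendix

## A Proofs

### A.1 Preliminaries

A *configuration* is a tuple $\theta=(\rho_0,\rho_1,F_0,F_1,\gamma)$ describing one covariate value. We require that $\rho_g\in[\eta,\frac12-\eta]$, that $F_0$ satisfy the inequality in Assumption 2, that $\gamma\in\Gamma$, and that (1) hold. These conditions are closed under weak convergence, so the configurations form a compact metrizable set $\Theta$. Call $\theta$ *contrasting* if $|\operatorname{logit}\rho_1-\operatorname{logit}\rho_0|>\bar s\bar r$. Constants in this subsection are uniform over $(\theta,\gamma')\in\Theta\times\Gamma$.

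Write $\delta=\gamma'-\gamma=(\delta_s,\delta_0,\delta_1)$ and $D=\ell_{\gamma'}-\ell_\gamma$. Since $dH_g(r)=w_g(\cdot;r)\,dF_g$, equation (3) gives

$$
\frac{dQ'}{dH'}=\frac{e^D}{\int e^D\,dH'}. \tag{7}
$$

The density $dH'/dF_0$ is continuous and bounded above and below by positive constants. By Assumption 2, the eigenvalues of $\operatorname{cov}_{H'}(\mathbf y)$ are therefore bounded below. Hence $\Delta$ and its first two derivatives in $\gamma'$ are continuous and bounded on $\Theta\times\Gamma$. Denote its Jacobian by $\dot\Delta$.

Define $Lf=\{\operatorname{cov}_{H'}(\mathbf y)\}^{-1}\operatorname{cov}_{H'}(\mathbf y,f)$. This is the vector of nonconstant coefficients of the least-squares polynomial of degree seven for $f$. Thus $L$ annihilates constants, $L_j(y^i)=1\{i=j\}$ for $i\le7$, and $\Delta=L(dQ'/dH')$.

Let $\|f\|$ and $\operatorname{osc}f$ be the supremum norm and the oscillation on $[-1,1]$. We have $|Lf|\le C\operatorname{osc}f$, so Taylor's theorem gives

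$$
|L_jf-f^{(j)}(0)/j!|\le C\|f^{(8)}\|,\qquad \operatorname{osc}f\le C(|Lf|+\|f^{(8)}\|). \tag{8}
$$

The logarithm of (7) differs from $D$ by a constant and has absolute value at most $\operatorname{osc}D$. Hence

$$
|\Delta-LD|\le C(\operatorname{osc}D)^2,\qquad\operatorname{osc}D\le C|\delta|. \tag{9}
$$

Let $\sigma_g(y;r)=1-(1-\rho_g)/w_g(y;r)$ be the dropout probability at outcome $y$. Abbreviate $\sigma_g(\cdot;r_g)$ to $\sigma_g$, and let $\bar y_g$ be the mean of $T_{r_g}F_g$. By (9), for $u=(u_s,u_0,u_1)$,

$$
\dot\Delta(\gamma)u=L\{u_sy+u_0\sigma_0(y)(y-\bar y_0)-u_1\sigma_1(y)(y-\bar y_1)\}. \tag{10}
$$

**Lemma 1.** *Let $f(y)=\sum_ip_i(y)e^{t_iy}$, with real $t_i$ and real polynomials satisfying $\sum_i(1+\deg p_i)\le8$. Let $q$ be positive and continuous. If $f/q$ is orthogonal in $L_2(H')$ to all polynomials of degree at most seven, then $f$ vanishes on $\mathbb C$.*

*Proof.* A nonzero function of this form has at most seven real zeros (Pólya and Szegő, 1976, Part V, Problem 75). There is then a polynomial $p$ of degree at most seven, with roots at the sign changes of $f$, such that $pf>0$ away from the zeros of $f$. Assumption 2 implies that $H'$ has at least eight support points. Thus $\int(pf/q)\,dH'>0$, a contradiction. ∎

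**Lemma 2.** *Let $\theta\in\Theta$.*

*(a) If $\theta$ is contrasting, $\gamma'\in\Gamma$ and $\Delta(\gamma')=0$, then $\gamma'=\gamma$.*

*(b) If $\theta$ is contrasting and $\dot\Delta(\gamma)u=0$, then $u_0r_0=u_1r_1=0$.*

*(c) If $r_g\ne0$, then $\partial\Delta_j/\partial r_g'$, $j=4,\dots,7$, do not all vanish at $\gamma'=\gamma$.*

*Proof.* Let $Z_g(r)$ be the set of complex zeros of $w_g(\cdot;r)$. It is empty when $r=0$. Otherwise $w_g$ is proportional to $1+e^{r(y-y_0)}$ for a real $y_0$, and its zeros are the simple zeros

$$
y_0+(2l+1)\pi\mathrm i/|r|,\qquad l\in\mathbb Z.
$$

A nonempty set of this form is determined by its lowest point in the upper half-plane. If two such sets coincide, their dropout curves are equal or sum to one. We need two facts.

*Fact 1: $Z_g(r)=Z_g(r')$ implies $r=r'$.* Otherwise the two dropout odds are reciprocal functions of $y$, so their sum is at least 2. But each has $F_g$-mean $\rho_g/(1-\rho_g)<1$.

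*Fact 2: in a contrasting configuration, $Z_0(r_0)=Z_1(r_1)$ implies $r_0=r_1=0$.* Let $H$ be the common distribution in (1). Then $\int\sigma_1dH=\rho_1$, while

$$
\operatorname{logit}\int\sigma_0\,dH=\operatorname{logit}\rho_0+K_0(s+r_0)-K_0(s)-K_0(r_0).
$$

The second derivative of $K_0$ lies in $[0,1]$, so the sum of the last three terms has absolute value at most $\bar s\bar r$. If $\sigma_0=\sigma_1$ or $\sigma_0=1-\sigma_1$, it follows that $|\pm\operatorname{logit}\rho_1-\operatorname{logit}\rho_0|\le\bar s\bar r$ for one choice of sign. Both logits are negative, so either choice contradicts the contrast condition.

(a) Write $w_g=w_g(\cdot;r_g)$ and $\widetilde w_g=w_g(\cdot;r_g')$. By (7),

$$
\frac{dQ'}{dH'}-1=\frac{C'e^{\delta_sy}\widetilde w_0w_1-w_0\widetilde w_1}{w_0\widetilde w_1}
$$

for some $C'>0$. The numerator is a combination of eight exponentials, so it vanishes by Lemma 1. Thus $\gamma'$ also solves (1), and, as multisets,

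$$
Z_0(r_0')+Z_1(r_1)=Z_0(r_0)+Z_1(r_1').
$$

Unless all four sets are empty, take a point with the smallest positive imaginary part. It determines one set on each side. These two sets coincide, and so do the remaining two.

Hence either $Z_g(r_g')=Z_g(r_g)$ for both $g$, or $Z_0(r_0)=Z_1(r_1)$ and $Z_0(r_0')=Z_1(r_1')$. In the first case Fact 1 gives $r_g'=r_g$. In the second, Fact 2 applied to $\gamma$ and $\gamma'$ shows that all four dropout parameters vanish. In both cases $D=\delta_sy$ is constant, so $\delta_s=0$.

(b) Subtract its mean from the function in braces in (10), and multiply by $w_0w_1$. The result is a sum of four exponentials with affine coefficients. By Lemma 1, the function in braces is constant as a meromorphic function. If $u_gr_g\ne0$, its term for group $g$ has poles exactly on $Z_g(r_g)$, because $\bar y_g$ is real. The other group's term must have the same poles, contradicting Fact 2.

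(c) Otherwise there is a cubic polynomial $p$ such that $\sigma_g(y)(y-\bar y_g)-p(y)$ is orthogonal to all polynomials of degree at most seven. Its product with $w_g$ is a sum of two exponentials with cubic coefficients. By Lemma 1 it vanishes identically, which is impossible because $\sigma_g(y)(y-\bar y_g)$ has poles. ∎

### A.2 Proof of Theorem 1

If $\gamma'\in\Gamma$ also solves (1), then $\Delta(X;\gamma')=0$ almost surely. By Assumption 3, the configuration at $X$ is contrasting with positive probability. Lemma 2(a) gives $\gamma'=\gamma$. Formula (2) follows from randomization and Model 1. ∎

### A.3 Proof of Theorem 2

**Step 1: a law for each parameter.** Keep every component of $P^\circ$ except $F_1$. Put $z=y-\alpha(X)$ and $\Lambda(u)=\log(1+e^u)$. Given $\gamma\in\Gamma$, the distribution $H=T_sH_0(r_0)$ has $F_0$-density proportional to $e^{sz}(1+e^{a_0+r_0z})$, where

$$
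a_0=\operatorname{logit}\rho_0-\log\mathbb Ee^{r_0\varepsilon}.
$$

Let $a_1$ be the unique solution of $\int\operatorname{expit}(a_1+r_1z)\,dH=\rho_1$, and define

$$
dF_1^\gamma=\frac{dH}{(1-\rho_1)(1+e^{a_1+r_1z})}.
$$

This is a probability distribution, and $\rho_1\,d(T_{r_1}F_1^\gamma)=\operatorname{expit}(a_1+r_1z)\,dH$. Hence (1) holds. The propensities and $F_0$ are unchanged, so the resulting law belongs to $\mathcal P_\lambda$.

**Step 2: reflection.** By the implicit function theorem, $a_0$ and $a_1$ are smooth functions of $(\gamma,\rho_0,\rho_1)$. They are even in $\gamma$ because $\varepsilon$ is symmetric. Therefore $\widetilde\rho_g=\operatorname{expit}(a_g)$ satisfies $\widetilde\rho_g=\rho_g+O(|\gamma|^2)$ uniformly in $X$.

The density $f_\gamma=dF_1^\gamma/dF_0$ is proportional to $\exp\{sz+\Lambda(a_0+r_0z)-\Lambda(a_1+r_1z)\}$. Symmetry gives $f_{-\gamma}(z)=f_\gamma(-z)$. Since $\Lambda^{(j)}(u)=\kappa_j(\operatorname{expit}u)$, Taylor's theorem yields, uniformly,

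$$
\log\frac{f_\gamma(z)}{f_{-\gamma}(z)}=2A_1z+\frac{A_3}3z^3+O(|\gamma|^5), \tag{11}
$$

where

$$
A_1=s+\widetilde\rho_0r_0-\widetilde\rho_1r_1,\qquad A_3=\kappa_3(\widetilde\rho_0)r_0^3-\kappa_3(\widetilde\rho_1)r_1^3 .
$$

Both coefficients are smooth and odd in $\gamma$.

**Step 3: the path.** We choose $\gamma_t$ so that $\gamma_{-t}=-\gamma_t$ and (11) is $O(|t|^k)$.

- If $k=1$, take $a=\mathbb E(\rho_1\mid S=1)$, $b=0$ and $\gamma_t=t(a,b,1)$.
- If $k=3$, take $(a,b)$ with $\rho_1=a+b\rho_0$, and $\gamma_t=t(a,b,1)$. Both $A_1$ and $A_3$ are $O(|t|^3)$.
- If $k=5$, take $b=\{\kappa_3(\rho_1)/\kappa_3(\rho_0)\}^{1/3}$ and $a=\rho_1-b\rho_0$. Along $t(a,b,1)$, we have $A_1=a't^3+O(|t|^5)$, where $a'$ does not depend on $X$. Put $\gamma_t=(at-a't^3,bt,t)$. This changes each $\widetilde\rho_g$ by $O(t^4)$, so both $A_1$ and $A_3$ are $O(|t|^5)$.

Let $P_t$ be the law with parameter $\gamma_t$. A log-likelihood ratio bounded in absolute value by $x$ gives $\operatorname{KL}\le\chi^2\le(e^x-1)^2$. Thus $\operatorname{KL}(P_t,P_{-t})=O(t^{2k})$.

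**Step 4: the treatment effect.** The mean of $H$ is $\alpha(X)+t(a+b\rho_0)\operatorname{var}(\varepsilon)+O(t^2)$. The mean of $H_2(t)$ exceeds that of $F_2$ by $t\rho_2\operatorname{var}(F_2)+O(t^2)$. In all three cases, $\mathbb E(a+b\rho_0\mid S=1)=\mathbb E(\rho_1\mid S=1)$. Hence $\tau(P_t)=\tau(P^\circ)+Bt+O(t^2)$.

Take $t=c'n^{-1/(2k)}$, with $c'$ so small that $n\operatorname{KL}(P_t,P_{-t})\le1/2$. By Pinsker's inequality, the two sampling distributions are within $1/2$ in total variation. Le Cam's two-point argument then shows that, under one of them, any estimator errs by at least half the difference between the two targets with probability at least $1/4$. That difference has order $t$ for both $\tau$ and $r_1$. ∎

### A.4 Proof of Proposition 1

#### A.4.1 Two algebraic lemmas

For $g=0,1$, put

$$
d_{gj}=(r_g')^j-r_g^j,\qquad \mu_g=|d_{g3}|,\qquad M_g=\max(|r_g|,|r_g'|).
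$$

Let $\mu=\mu_0+\mu_1$ and $M=\max(M_0,M_1)$. We repeatedly use

$$
d_{g3}=\tfrac14\delta_g\{\delta_g^2+3(r_g+r_g')^2\},\qquad \tfrac34|\delta_g|M_g^2\le\mu_g\le3|\delta_g|M_g^2. \tag{12}
$$

The first lemma rules out any cancellation beyond order five.

**Lemma 3.** *(a) If $0<\rho<1/2$ and $r\ne r'$, the four numbers $I_j=\kappa_j(\rho)\{(r')^j-r^j\}$, $j=2,\dots,5$, determine $\rho$.*

*(b) Fix distinct $\rho_0,\rho_1\in(0,1/2)$. There is no sequence of $(r_0,r_0',r_1,r_1')$ with $\mu>0$, and of coefficients $\bar\kappa_{gj}\to\kappa_j(\rho_g)$, for which*

$$
M^{3-j}(\bar\kappa_{0j}d_{0j}-\bar\kappa_{1j}d_{1j})=o(\mu),\qquad j=2,\dots,5.
$$

*Proof.* (a) Put $\beta=(1-2\rho)^{-2}-1>0$, which determines $\rho$. Write $(1-2\rho)r=\xi-\zeta$ and $(1-2\rho)r'=\xi+\zeta$, so that $\zeta\ne0$. The formulas for the cumulants give

$$
\begin{aligned}
I_2&=\beta\xi\zeta, & I_3&=\tfrac12\beta\zeta(3\xi^2+\zeta^2),\\
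I_4&=\beta(2-\beta)\xi\zeta(\xi^2+\zeta^2), & I_5&=\tfrac12\beta(1-2\beta)\zeta(5\xi^4+10\xi^2\zeta^2+\zeta^4).
\end{aligned} \tag{13}
$$

If $I_2=0$, then $\xi=0$ and $I_5/I_3=|2I_3|^{2/3}(\beta^{-2/3}-2\beta^{1/3})$. The last factor is strictly decreasing in $\beta$, so $\beta$ is determined.

If $I_2\ne0$, put $q=\zeta^2/\xi^2>0$ and $A=2I_3/I_2=\xi(3+q)$. The four numbers determine

$$
p=\frac{|I_2|}{A^2}=\frac{\beta\sqrt q}{(3+q)^2}
$$

and

$$
J=\frac{2I_4}{I_2A^2}-\frac{2I_5}{I_2A^3}
=\frac{7+6q+3q^2+4\beta(1+3q)}{(3+q)^3}
=\frac{7+6q+3q^2}{(3+q)^3}+\frac{4p(1+3q)}{\sqrt q\,(3+q)} .
$$

For fixed $p>0$, the derivative of the last expression in $q$ is

$$
-(1-q)^2\left\{\frac3{(3+q)^4}+\frac{6p}{q^{3/2}(3+q)^2}\right\}.
$$

The expression is therefore strictly decreasing. So $(p,J)$ determines $q$, and then $\beta$.

(b) Suppose that such a sequence exists. By homogeneity, symmetry and passage to a subsequence, assume that $M=M_0=1$ and that all four variables converge. Put $\bar I_{gj}=\bar\kappa_{gj}d_{gj}$. The case $j=3$ gives $\bar I_{03}/\bar I_{13}\to1$ and $|\bar I_{g3}|\asymp\mu$.

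If $\delta_0$ has a nonzero limit, so does $\delta_1$. The two limiting vectors $(\bar I_{gj})_{j=2}^5$ then coincide, contradicting (a).

Otherwise $\mu\to0$, and both $\delta_g\to0$. Let $\xi_g$ be the limit of $(1-2\rho_g)r_g$, so that $\xi_0\ne0$. Let $\beta_g$ correspond to $\rho_g$. By (13), the ratios $\bar I_{0j}/\bar I_{03}$ for $j=2,4,5$ tend to

$$
\frac2{3\xi_0},\qquad\frac23(2-\beta_0)\xi_0,\qquad\frac53(1-2\beta_0)\xi_0^2 .
$$

By hypothesis, the ratios $\bar I_{1j}/\bar I_{13}$ have the same limits. If $\xi_1\ne0$, the same formulas apply to group 1. They give $\xi_0=\xi_1$ and then $\beta_0=\beta_1$, a contradiction. If $\xi_1=0$, the last two ratios for group 1 are $O(M_1)$ and $O(M_1^2)$, and tend to zero. This requires both $\beta_0=2$ and $\beta_0=1/2$. ∎

**Lemma 4.** *Let $(\rho_0,\rho_1)$ be a random point of $(0,1/2)^2$ with $P(\rho_0\ne\rho_1)>0$. It is almost surely constant if either of the following holds almost surely:*

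*(i) $\rho_1=a+b\rho_0$ and $\kappa_3(\rho_1)=b^3\kappa_3(\rho_0)$, for constants $a,b$;*

*(ii) both $\kappa_2(\rho_1)/\kappa_2(\rho_0)$ and $\kappa_3(\rho_1)/\kappa_3(\rho_0)$ are constant.*

*Proof.* Put $e_g=1-2\rho_g\in(0,1)$. Then $4\kappa_2(\rho_g)=1-e_g^2$ and $4\kappa_3(\rho_g)=e_g-e_g^3>0$.

Under (i), $b>0$ and $e_1=c+be_0$ for a constant $c$. Exchanging the groups if necessary, assume that $c\ge0$. Then $c<1$, and $z=be_0>0$ solves

$$
3cz^2+(b^2+3c^2-1)z-c(1-c^2)=0.
$$

If $c=0$, then $b=1$ and $\rho_0=\rho_1$, which is excluded. If $c>0$, the equation has exactly one positive root.

Under (ii), $e_1=ce_0$ for a positive constant $c\ne1$. The ratio of second cumulants equals $c^2+(1-c^2)/(1-e_0^2)$, which determines $e_0$. ∎

#### A.4.2 Expansion of the discrepancy

For $j\ge1$, we have $\partial_y^j\log w_g(y;r)=r^j\kappa_j\{\sigma_g(y;r)\}$. The function $\sigma_g$ is smooth, with each derivative bounded uniformly over $\Theta$, and $\sigma_g(y;0)=\rho_g$.

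Put $D_g=\log w_g(\cdot;r_g')-\log w_g(\cdot;r_g)$, so that $D=\delta_sy+D_0-D_1$. The mean value theorem in $r$ and (12) give

$$
\|D_g^{(8)}\|\le C\mu_gM_g^5,\qquad D_g^{(j)}(0)=\kappa_j(\rho_g)d_{gj}+O(\mu_gM_g^{j-2})\quad(2\le j\le7). \tag{14}
$$

For $j=1$, expanding one order further in $r$ gives $D_g^{(1)}(0)=\rho_g\delta_g+O(|d_{g2}|+\mu_g)$.

When $|\delta|$ is small, the quadratic term in (9) can be absorbed into the second inequality of (8). This yields

$$
\operatorname{osc}D\le C(|\Delta|+\|D^{(8)}\|),\qquad |\Delta-LD|\le C(|\Delta|^2+\|D^{(8)}\|^2). \tag{15}
$$

Combining (8), (14) and (15), we obtain, uniformly over $\Theta$ for small $|\delta|$,

$$
\Delta_1=\delta_s+\rho_0\delta_0-\rho_1\delta_1+O(|\Delta|^2+|d_{02}|+|d_{12}|+\mu), \tag{16}
$$

$$
j!\,\Delta_j=\kappa_j(\rho_0)d_{0j}-\kappa_j(\rho_1)d_{1j}+O\Big(|\Delta|^2+\sum_g\mu_gM_g^{j-2}\Big),\qquad 2\le j\le7. \tag{17}
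$$

We will multiply these equations by fixed functions $h$ in the span of $1$ and the $\kappa_i(\rho_g)$, $i\le3$, and take expectations. By the definition of $N=N(\gamma')$, both $\mathbb E(h\Delta_j)$ and $\mathbb E(|h||\Delta|^2)$ are $O(N)$.

#### A.4.3 The separation inequalities

Suppose that one part of the proposition fails. Then there is a sequence of pairs $(P,\gamma')$, with $P$ in the stated class and $\delta\neq0$, along which

$$
\text{(a) }N=o(|\delta|^5),\qquad\text{(b) }N=o(|\delta|^3),\qquad\text{or (c) }\delta_1\ne0\text{ and }N=o(|\delta_1|).
$$

In every case $N=o(|\delta|)$. Pass to a subsequence along which $\gamma\to\gamma^*$, $\gamma'\to\gamma^{**}$ and $\delta/|\delta|\to u$. Since $\Theta$ is compact, we may also assume that the distribution of the configuration $\theta(X)$ converges weakly to some $\nu$. By Assumption 3 and the portmanteau theorem, contrasting configurations have $\nu$-probability at least $\eta$.

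**Step 1: the parameters merge.** Since $\mathbb E|\Delta|^2\le N\to0$, we have $\Delta(\gamma^{**})=0$ almost surely under $\nu$. Lemma 2(a) gives $\gamma^{**}=\gamma^*$. Thus $\delta\to0$, and (15)–(17) apply.

**Step 2: the limiting direction.** Because $\Delta(\gamma)=0$, we have $\Delta(\gamma')=\dot\Delta(\gamma')\delta+O(|\delta|^2)$. Hence

$$
\mathbb E|\dot\Delta\delta|^2=\delta^\top\mathbb E(\dot\Delta^\top\Delta)+O(|\delta|^3)=O(N|\delta|+|\delta|^3)=o(|\delta|^2).
$$

It follows that $\dot\Delta(\gamma^*)u=0$ almost surely under $\nu$. Lemma 2(b) gives the first part of

$$
u_0r_0^*=u_1r_1^*=0,\qquad u_s+u_0\rho_0-u_1\rho_1=0\quad\nu\text{-almost surely}. \tag{18}
$$

The second part then follows from (10), since $\sigma_g=\rho_g$ when $r_g^*=0$.

As $|u|=1$, equation (18) implies $(u_0,u_1)\ne0$. So at least one of $r_0^*,r_1^*$ is zero. By (12), it also implies that eventually

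$$
\mu\ge c|\delta|^3,\qquad M\ge c|\delta|. \tag{19}
$$

**Step 3: exactly one dropout parameter tends to zero.** Let $r_g^*=0\ne r_i^*$, where $\{g,i\}=\{0,1\}$. Put $U_j=\partial\Delta_j/\partial r_i'$. For $4\le j\le7$, we examine the three terms of $D$.

- The operator $L_j$ annihilates $\delta_sy$.
- By (8) and (14), $L_jD_g=O(\mu_gM_g)=o(\mu_g)$.
- By (10) and smoothness in $\gamma'$, group $i$ contributes $\delta_iU_j+O(|\delta_i||\delta|)$ to $L_jD$.

Also, $\|D^{(8)}\|=O(|\delta_i|+\mu_g)$. Thus (15) gives, uniformly,

$$
\Delta_j=\delta_iU_j+O(|\Delta|^2)+o(|\delta_i|+\mu_g).
$$

By Lemma 2(c) and compactness, $\sum_{j=4}^7U_j^2$ is eventually bounded below by a positive constant. Multiply by $U_j$, sum over $j$ and take expectations to get

$$
|\delta_i|\le CN+o(|\delta_i|+\mu_g).
$$

Since $\kappa_3(\rho_g)$ is bounded below, the expectation of (17) with $j=3$ gives $\mu_g\le C(N+|\delta_i|)$. Together these show that $|\delta_i|+\mu\le CN$.

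By (19), this contradicts (a) and (b). In case (c) with $|r_1|\ge\underline r$, we have $i=1$, again a contradiction. In case (c) with $k(\lambda)=1$, equation (18) forces $u_1=0$. Then $u_0\ne0$ and $r_0^*=0$, so once more $i=1$.

In the remaining steps, $r_0^*=r_1^*=0$, and so $M\to0$.

**Step 4: case (c).** Only the class $\mathcal P_\lambda$ with $k(\lambda)=1$ remains. Here $|d_{12}|+\mu_1=o(|\delta_1|)$. Taking expectations in (17), first with $j=3$ and then with $j=2$, gives $\mu_0=o(|\delta_1|)$ and $d_{02}=o(|\delta_1|)$.

Let $h$ be the residual of $\rho_1$ after projection onto $1$ and $\rho_0$ in $L_2(\lambda)$. Multiplying (16) by $h$ and taking expectations gives $|\delta_1|\,\mathbb Eh^2=o(|\delta_1|)$. But $\mathbb Eh^2$ is a fixed positive number, a contradiction.

**Step 5: cases (a) and (b), with $(\rho_0,\rho_1)$ nonconstant under $\nu$.** By (19), $N=o(\mu)$. Along a subsequence, $d_{g3}/\mu\to z_g$, with $|z_0|+|z_1|=1$.

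Multiply (17) with $j=3$ by $h=z_0\kappa_3(\rho_0)-z_1\kappa_3(\rho_1)$, take expectations and divide by $\mu$. In the limit, $\int h^2d\nu=0$. Since $\kappa_3>0$, both $z_g$ are nonzero, and

$$
\kappa_3(\rho_1)/\kappa_3(\rho_0)=z_0/z_1\quad\nu\text{-almost surely}. \tag{20}
$$

By Lemma 4(ii), $\kappa_2(\rho_0)$ and $\kappa_2(\rho_1)$ are linearly independent in $L_2(\nu)$. Their Gram matrices along the sequence therefore converge to an invertible matrix. Use these two functions as multipliers in (17) with $j=2$. For each $g$, this gives

$$
|d_{g2}|=O(N+\mu)=O(\mu_g)=O(|\delta_g|M_g^2).
$$

Eventually $\delta_g\ne0$, so $|r_g+r_g'|=O(M_g^2)$. Since $2M_g=|\delta_g|+|r_g+r_g'|$, it follows that $r_g+r_g'=o(|\delta_g|)$. By (12), $d_{g3}=\delta_g^3\{1+o(1)\}/4$, and so $(\delta_0/\delta_1)^3\to z_0/z_1$.

Consequently $u_1\ne0$, and $b=u_0/u_1$ satisfies $b^3=z_0/z_1$. Equations (18) and (20) now give condition (i) of Lemma 4. So $(\rho_0,\rho_1)$ is constant under $\nu$, a contradiction. This completes case (b).

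**Step 6: case (a), with $(\rho_0,\rho_1)$ constant under $\nu$.** The constant value $(\rho_0^*,\rho_1^*)$ has distinct coordinates by the contrast condition. Put $\bar\kappa_{gj}=\mathbb E\kappa_j(\rho_g)$, which tends to $\kappa_j(\rho_g^*)$. By (19), $N=o(M^2\mu)$. The expectation of (17) gives, for $2\le j\le5$,

$$
M^{3-j}(\bar\kappa_{0j}d_{0j}-\bar\kappa_{1j}d_{1j})=O(NM^{3-j}+\mu M)=o(\mu).
$$

This contradicts Lemma 3(b) and completes the proof. ∎

### A.5 Proof of Theorem 3 and Corollary 1

**Step 1: the functions $\Phi$.** The propensities, the moments of $H'$ and $Q'$ up to order 14, and the mean of $H_2(r_1')$ are rational functions of $m_{\gamma'}$. Differentiation in $\gamma'$ raises the power of $Y$ by one. Thus every required integrand is a rational function of $m_{\gamma'}$.

The denominators are products of group and completion probabilities, tilt normalizers and $\det\operatorname{cov}_{H'}(\mathbf y)$. They are bounded away from zero on the compact closure of the set of values of $m_{\gamma'}$ allowed by the model. Multiply each integrand by a smooth cutoff that equals one on this set and is supported in a small neighborhood of it. The resulting $\Phi$ has bounded derivatives, with bounds depending only on $\eta,\bar s,\bar r$.

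**Step 2: uniform estimation.** Condition on the first half of the sample. The bias of (6) is

$$
\int\{\Phi(\widehat m)+\nabla\Phi(\widehat m)^\top(m-\widehat m)-\Phi(m)\}\,dP_X=O(\|\widehat m-m\|_{L_2}^2).
$$

Both $W_{\gamma'}$ and $\widehat m_{\gamma'}$ are bounded and Lipschitz in $\gamma'$ with deterministic constants, and so is (6). For a bounded class that is uniformly Lipschitz in a parameter ranging over a bounded subset of $\mathbb R^3$, the expected supremum of the centered sample mean is $O(n^{-1/2})$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Therefore

$$
\mathbb E\sup_{\gamma'\in\Gamma}\left\{|\widehat N(\gamma')-N(\gamma')|+|\widehat\Psi(\gamma')-\Psi(r_1')|\right\}\le C\omega_n .
$$

**Step 3: the rates.** Since $N(\gamma)=0$, we have $N(\widehat\gamma)\le2\sup|\widehat N-N|$. Proposition 1 and Jensen's inequality give the stated bounds for $\widehat\gamma$ and $\widehat r_1$.

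The function $\Psi$ is bounded and Lipschitz, $P(S=1)\ge\eta$, and $\mathbb E|\bar S-P(S=1)|\le n^{-1/2}$. Hence $\mathbb E|\widehat\tau-\tau|\le C(\omega_n+\mathbb E|\widehat r_1-r_1|)$. As $\omega_n$ is bounded, Theorem 3 follows.

**Step 4: finite-valued covariates.** Fit the empirical distribution within each stratum, with an arbitrary fit in empty strata. In a stratum with $n_x\ge1$ training observations, let $f(t)$ be the error of the empirical mean of $1\{G=g\}RY^je^{tY}$. Both $f(t)$ and its derivative have second moments at most $C/n_x$. The inequality $\sup f^2\le C\int\{f^2+(df/dt)^2\}\,dt$ on a fixed interval gives the same bound for $\sup f^2$.

Since $\mathbb E\{1/\max(n_x,1)\}\le C/\{nP(X=x)\}$, summing over the strata gives $\epsilon_n^2=O(n^{-1})$ uniformly. Theorem 3 then gives the upper bounds in Corollary 1. For general $X$ they follow from the assumed bound on $\epsilon_n$.

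Theorem 2 gives the lower bounds. If $\mathcal P$ is nonempty, it contains a law with constant propensities: take any pair of values satisfying the bounds in Assumptions 1 and 3, with uniform outcomes and $\rho_2=0$. This supplies the case $k=5$. ∎

## B Extension: several types of intercurrent events

A protocol may distinguish several recorded reasons for a missing outcome, each with its own tilt. Consider the two control groups without covariates. Suppose that group $g$ has $p_g$ event types, with probabilities $\rho_{gl}>0$ whose sum is below one. Replace $H_g(r_g)$ in (1) by

$$
\Big(1-\sum_l\rho_{gl}\Big)F_g+\sum_l\rho_{gl}T_{r_{gl}}F_g .
$$

Let $p=p_0+p_1\ge1$, so that $\gamma=(s,(r_{gl}))\in\mathbb R^{p+1}$.

**Theorem 4 (Several event types).** *Suppose that the event probabilities and a symmetric distribution $F_0$ on $[-1,1]$ are known, that $F_1$ is unknown, and that $\gamma$ ranges over a neighborhood of zero. There is $c>0$ such that, for all large $n$, every estimator of $\gamma$ has error at least $cn^{-1/(4p+2)}$ with probability at least $1/4$ at some point of the model.*

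*Proof.* Given $\gamma$, let $H$ be the right side of the modified equation (1). Let $(a_l)$ minimize

$$
\int\log\Big(1+\sum_le^{a_l+r_{1l}y}\Big)dH-\sum_l\rho_{1l}a_l .
$$

This function is coercive and has a positive definite Hessian. Its minimizer is therefore unique and smooth in $\gamma$. It is even in $\gamma$ because $F_0$ is symmetric. As in Section A.3, the first-order conditions show that

$$
dF_1^\gamma\propto\Big(1+\sum_le^{a_l+r_{1l}y}\Big)^{-1}dH
$$

satisfies the model.

Let $\varphi_\gamma=\log(dF_1^\gamma/dF_0)$. Then $\varphi_{-\gamma}(y)=\varphi_\gamma(-y)$. The $p$ functions

$$
\gamma\longmapsto\varphi_\gamma^{(j)}(0),\qquad j=1,3,\dots,2p-1,
$$

are thus continuous and odd. The Borsuk–Ulam theorem states that a continuous odd map from a centered sphere in $\mathbb R^{p+1}$ to $\mathbb R^p$ has a zero. So, for each small $t>0$, these functions vanish together at some $\gamma$ with $|\gamma|=t$.

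The derivative $\varphi_\gamma^{(2p+1)}(y)$ is a difference of two cumulants of order $2p+1$, each of a variable bounded by $t$. Taylor's theorem gives

$$
\sup_{|y|\le1}|\varphi_\gamma(y)-\varphi_{-\gamma}(y)|=O(t^{2p+1}).
$$

The laws at $\gamma$ and $-\gamma$ therefore have divergence $O(t^{4p+2})$, while their parameters are $2t$ apart. The two-point argument of Section A.3 completes the proof. ∎

With one event type in each control group, this is the exponent that Theorem 3(a) attains. We do not prove a matching upper bound for other numbers of event types.
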